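\documentclass[11pt,english]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage,times,babel,hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\N}{\mathbb{N}}

\begin{document}
\title{An Elementary Proof of the Approximation Theorems\\ for Temporary Control of the M/M/1 Queue}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article concerns a stable M/M/1 queue whose server may choose between two service rates during one exponentially distributed period. Kanavetas, Koopmans and Spieksma gave explicit $\epsilon$-approximations of the cost that this option saves in the uniformised model, with and without discounting, when the queue starts in equilibrium.
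We prove both theorems, with the same approximants, truncation levels and iteration counts, for non-decreasing holding costs of subexponential growth. The proof uses induction and Banach's fixed point theorem, and needs no average cost theory or uniform geometric recurrence. It also gives an error bound for Value Iteration that does not depend on the discount. For convex, unbounded holding costs, the threshold structure and strong Blackwell optimality follow from one monotone recursion.
\end{abstract}

\section{Introduction}

An operator who is offered control of a service rate for a limited time needs to know what the offer is worth. Without discounting, the total cost is infinite whether or not the offer is accepted, and the average cost is the same in both cases. The saving therefore has to be found by comparing two divergent sums.

Kanavetas, Koopmans and Spieksma~\cite{KKS} posed this problem for the M/M/1 queue. Their main results, Theorems~6.1 and~6.2, approximate the discounted and the non-discounted saving from a stationary start to within any $\epsilon>0$. They apply the second theorem to repeated control periods in~\cite{KKS2}.

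The non-discounted theorem is the harder one. The proof in~\cite{KKS}, the only one known to us, invokes the theory of $M$-uniformly geometrically recurrent Markov Decision Processes of Spieksma~\cite{Spieksma} and Altman et al.~\cite{Altman}. It verifies a drift condition for all policies, treating a stable and an unstable slow rate separately, and then bounds the relative values by a series of taboo matrices.

We avoid these steps by subtracting from all finite horizon costs the cost of the uncontrolled queue that starts empty. The recursion that remains for the controlled states is a contraction, because control ends at a rate that no policy can change. Its forcing term involves only the ordinary M/M/1 queue and converges by a short induction. This yields
\begin{itemize}
\item A self-contained proof of both approximation theorems with their original constants (Theorems~\ref{thm:disc} and~\ref{thm:nondisc}).
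\item An error bound for Value Iteration (VI), and for the policies it selects, that holds uniformly in the discount, zero included (Proposition~\ref{prop:uniform}).
\item For convex, unbounded holding costs, a proof of the threshold structure and of strong Blackwell optimality that does not enumerate minimising actions (Proposition~\ref{prop:structure}).
\end{itemize}

Several ingredients come from earlier work. The auxiliary iteration~\eqref{eq:aux} and the truncation of the stationary distribution are those of~\cite{KKS}. Our discounted estimate is essentially theirs too, and rests on weighted supremum norms as in Wessels~\cite{Wessels}. Subtracting the value of a reference state goes back to White~\cite{White}. Lund and Tweedie~\cite{LT} obtain convergence rates from stochastic monotonicity and a drift inequality, and Lemma~\ref{lem:fixed} is an elementary instance of their idea.

Monotone optimal service rates were established by Crabill~\cite{Crabill} and Lippman~\cite{Lippman}. Working with first differences of the value function, as we do for the structural results, is standard; see for example George and Harrison~\cite{GH} and Dimitrakopoulos and Burnetas~\cite{DB}. In~\cite{KKS} these results are derived from the operators of Koole~\cite{Koole} and a case analysis.

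\subsection*{Problem description}

Arrivals form a Poisson process of rate $\lambda>0$ and service times are exponential. While control lasts, the server selects a rate $a\in\{\mu_1,\mu_2\}$, where $0<\mu_1<\mu_2$, and pays $c_a$ per time unit, where $0=c_{\mu_1}<c_{\mu_2}$. Control ends at rate $\beta>0$. From then on the server uses a prescribed rate $\mu\in\{\mu_1,\mu_2\}$ at cost $c_\mu$. We assume $\rho:=\lambda/\mu<1$, so that the fixed rate queue has stationary distribution $\pi(i)=(1-\rho)\rho^i$. The case $\mu_1\le\lambda<\mu_2=\mu$ is allowed. Holding $i$ customers costs $h(i)$ per time unit.

\begin{assumption}\label{ass:h}
The function $h:\N_0\to\mathbb{R}$ is non-decreasing, $h(0)=0$, and $\sum_i h(i)x^i<\infty$ for all $0<x<1$.
\end{assumption}

In~\cite{KKS}, $h$ is also convex and unbounded. We need this only in Section~\ref{sect:structure}. As there, a policy is a map $\phi:\N_0\to\{\mu_1,\mu_2\}$ giving the rate used during control.

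Section~\ref{sect:model} sets up the discrete time model. Section~\ref{sect:VI} proves that VI converges and identifies its limit with the saved cost. Section~\ref{sect:state} gives error bounds for each starting state, and Section~\ref{sect:stat} sums them against $\pi$. The structural results of Section~\ref{sect:structure} are not used elsewhere.

\section{The discrete time model}\label{sect:model}

The theorems of~\cite{KKS} are stated for the uniformised model, in which $\lambda+\mu_1+\mu_2+\beta=1$, and we work in this model throughout. Costs at step $n$ have weight $\theta^n$, where $\theta=1-\alpha$ and $0\le\alpha<1$. For $w:\N_0\to\mathbb{R}$ put
\begin{align*}
Pw(i)&=\lambda w(i+1)+\mu w((i-1)^+)+(1-\lambda-\mu)w(i),\\
Q_aw(i)&=\lambda w(i+1)+a\,w((i-1)^+)+(1-\beta-\lambda-a)w(i).
\end{align*}
The stochastic matrix $P$ describes a step without control. The non-negative matrix $Q_a$, with row sums $1-\beta$, describes a step at rate $a$ in which control survives. With the remaining probability $\beta$, control ends and the queue length stays the same.

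Let $X$ start without control, and let $Y$ start with control and follow $\phi$. Both initial queue lengths have law $p$, which is either a point mass $\delta_i$ or $\pi$. Writing $c$ for the sum of the service and holding costs, the saved cost is
\begin{equation}\label{eq:saved}
s^\phi_\alpha(p)=\sum_{n=0}^\infty\theta^n\,\mathbb{E}\big[c(X_n)-c(Y_n)\big],\qquad s_\alpha(p)=\sup_\phi s^\phi_\alpha(p).
\end{equation}
Convergence of the series is part of Proposition~\ref{prop:conv}. We write $s_\alpha$ for the function $i\mapsto s_\alpha(\delta_i)$, and likewise $s^\phi_\alpha$. We also write $p(w)=\sum_i p(i)w(i)$.

\begin{remark}
In~\cite{KKS} the sum is written inside the expectation, which for $\alpha=0$ requires a coupling. Give the two queues the same initial length, arrivals and service events, with additional service events for the faster server. One queue is then never shorter than the other, so the holding cost differences have a constant sign. The service costs differ only during control, which has finite mean length. Hence sum and expectation can be interchanged.
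\end{remark}

Fix $z$ such that
\begin{equation}\label{eq:z}
1<z<1/\rho\qquad\text{and}\qquad r:=\theta(1-\beta)z<1 .
\end{equation}
Every $z>1$ close enough to $1$ will do. We work in the Banach space of functions with finite norm $\|w\|=\sup_i|w(i)|/z^i$. On this space,
\begin{equation}\label{eq:pinorm}
|\pi(w)|\le\frac{1-\rho}{1-\rho z}\,\|w\|.
\end{equation}
By Assumption~\ref{ass:h}, $\|h\|$ is finite. Fix any constants $u$ and $\eta$ with
\begin{equation}\label{eq:const}
u\ge\|c_{\mu_2}+h\|,\qquad 1>\eta\ge\lambda z+\frac{\mu}{z}+1-\lambda-\mu=1-\mu\Big(1-\frac1z\Big)(1-\rho z),
\end{equation}
and put $B=u/(1-\eta)$.

\section{Value iteration and optimal policies}\label{sect:VI}

Define the order preserving operators
\[
Tw(i)=\min_{a\in\{\mu_1,\mu_2\}}\{c_a+\theta Q_aw(i)\},\qquad T_\phi w(i)=c_{\phi(i)}+\theta Q_{\phi(i)}w(i).
\]
The queue grows by at most one per step, so $\|Q_aw\|\le(1-\beta)z\|w\|$. Thus $T$ and $T_\phi$ are contractions with modulus $r$, also when $\alpha=0$. VI is the recursion
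\begin{equation}\label{eq:VI}
v_0=V_0=0,\qquad v_{n+1}=c_\mu+h+\theta Pv_n,\qquad V_{n+1}=h+\theta\beta v_n+TV_n ,
\end{equation}
where $v_n$ belongs to the states without control and $V_n$ to those with control.\footnote{This is Algorithm~1 of~\cite{KKS}. The term $\lambda V_{\alpha,n}(i+1,0)$ printed there for the controlled states should read $\lambda V_{\alpha,n}(i+1,1)$, in agreement with the transition probabilities of that paper.}
Let $\phi_{n+1}$ be the policy attaining the minimum in $TV_n$, with ties resolved in favour of $\mu_1$. Replacing $T$ by $T_\phi$ in~\eqref{eq:VI} gives the expected cost $V_n^\phi$ of the first $n$ steps under $\phi$. The partial sums of~\eqref{eq:saved} are therefore $p(v_n-V^\phi_n)$.

\subsection{Convergence for the fixed rate queue}

Let $H_n=v_n-v_n(0)$, and let $g_\mu=c_\mu+\pi(h)$ be the average cost of the fixed rate queue.

\begin{lemma}\label{lem:fixed}
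The functions $H_n$ increase to a limit $H\ge0$, which is non-decreasing in $\theta$, and $\|H-H_n\|\le B\eta^n$ for all $n\ge0$. In particular, $\|H\|\le B$.

If $\alpha=0$, then $c_\mu+\lambda H(1)=g_\mu$, and $H$ is the unique solution of $g_\mu+H=c_\mu+h+PH$ with $H(0)=0$.
\end{lemma}
\begin{proof}
Put $J_n=P^nh-P^nh(0)$, so that $H_n=\sum_{m<n}\theta^mJ_m$. Since $P$ preserves non-decreasing functions, $J_n\ge0$. Hence
\[
J_{n+1}=PJ_n-PJ_n(0)\le PJ_n .
\]
At each $i\ge1$, the operator $P$ multiplies the function $i\mapsto z^i$ by at most $\eta$, while $J_{n+1}(0)=0$. Starting from $J_0=h$, induction gives $0\le J_n(i)\le u\eta^nz^i$. The first claims follow, with $H=\sum_{m\ge0}\theta^mJ_m$.

For $\alpha=0$, summing the displayed equality over $n$ gives $H-h=PH-\lambda H(1)$. We apply $\pi$, using~\eqref{eq:pinorm} and $\pi P=\pi$, and find $\lambda H(1)=\pi(h)$. The solution is unique because the equation determines $H(1),H(2),\dots$ in turn from $H(0)$.
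\end{proof}

\subsection{Convergence for the controlled queue}

Put
\[
b=h-c_\mu+\theta\beta H-\theta\lambda H(1).
\]
By Banach's fixed point theorem, there are unique functions $W$ and $W^\phi$ of finite norm with
\begin{equation}\label{eq:W}
W=b+TW,\qquad W^\phi=b+T_\phi W^\phi .
\end{equation}

\begin{proposition}\label{prop:conv}
Let $0\le\alpha<1$. For every policy $\phi$, the series in~\eqref{eq:saved} converges to $p(H-W^\phi)$. Every $\phi$ with $T_\phi W=TW$ is optimal, and $s_\alpha(p)=p(H-W)$. Moreover, $v_n-V_n\to s_\alpha$ in norm.
\end{proposition}
\begin{proof}
Let $U_n=V_n-v_n(0)$. Adding a constant $x$ to $w$ adds $\theta(1-\beta)x$ to $Tw$, so~\eqref{eq:VI} gives
\[
V_{n+1}=h+\theta\beta H_n+TU_n+\theta v_n(0),\qquad v_{n+1}(0)=c_\mu+\theta\lambda H_n(1)+\theta v_n(0).
\]
The term $\theta v_n(0)$, which may diverge when $\alpha=0$, cancels on subtraction:
\[
U_{n+1}=h-c_\mu+\theta\beta H_n-\theta\lambda H_n(1)+TU_n .
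\]
Compare this with the equation for $W$. As $\beta+\lambda z<\beta+\mu<1$, Lemma~\ref{lem:fixed} yields
\begin{equation}\label{eq:key}
\|U_{n+1}-W\|\le r\|U_n-W\|+B\eta^n .
\end{equation}
Hence $U_n\to W$, and $v_n-V_n=H_n-U_n\to H-W$ in norm. The same computation with $T_\phi$ gives $v_n-V_n^\phi\to H-W^\phi$ in norm. By~\eqref{eq:pinorm} we may apply $p$, so $s^\phi_\alpha(p)=p(H-W^\phi)$.

Since $T\le T_\phi$, we have $V_n\le V^\phi_n$ for all $n$, and so $W\le W^\phi$. If $\phi$ attains the minimum in $TW$ at every $i$, then $W^\phi=W$ by uniqueness in~\eqref{eq:W}.
\end{proof}

\subsection{Thresholds and Blackwell optimality}\label{sect:structure}

Write $\Delta w(i)=w(i)-w((i-1)^+)$ and $d=\mu_2-\mu_1$. The policy with \emph{threshold} $m\in\N_0\cup\{\infty\}$ uses $\mu_2$ exactly when $i>m$. A policy is \emph{strongly Blackwell optimal} if there is an $\alpha'>0$ such that it is optimal from every state for all $0<\alpha<\alpha'$.

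\begin{proposition}\label{prop:structure}
Suppose in addition that $h$ is convex and unbounded.
\begin{enumerate}
\item For $n\ge1$, the policy $\phi_n$ has a threshold $i_{\alpha,n}$, which is non-increasing in $n$ and non-decreasing in $\alpha$.
\item The threshold $i_\alpha=\lim_n i_{\alpha,n}$ is optimal. It is finite if and only if $\theta d\sup_i\Delta h(i)>\alpha c_{\mu_2}$.
\item The threshold $i_0$ is finite and strongly Blackwell optimal.
\end{enumerate}
\end{proposition}
\begin{proof}
We have $Tw=\theta Q_{\mu_1}w-(\theta d\Delta w-c_{\mu_2})^+$, and
\begin{equation}\label{eq:fast}
\phi_{n+1}(i)=\mu_2\iff\theta d\Delta V_n(i)>c_{\mu_2}.
\end{equation}
Take differences in~\eqref{eq:VI} and use $x-(x-y)^+=\min\{x,y\}$. For $i\ge1$ this gives
\begin{equation}\label{eq:diff}
\begin{split}
\Delta v_{n+1}(i)&=\Delta h(i)+\theta P\Delta v_n(i),\\
\Delta V_{n+1}(i)&=\Delta h(i)+\theta\big(\beta\Delta v_n(i)+\lambda\Delta V_n(i+1)+\mu_1\Delta V_n(i)+\mu_1\Delta V_n(i-1)\big)\\
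&\quad+\min\{\theta d\Delta V_n(i),c_{\mu_2}\}+\big(\theta d\Delta V_n(i-1)-c_{\mu_2}\big)^+ .
\end{split}
\end{equation}
For non-negative arguments, the right-hand sides are non-negative and non-decreasing in $\theta$ and in every difference that appears. Also, $\Delta v_n(i)$ and $\Delta V_n(i)$ vanish when $i=0$ or $n=0$. By induction on $n$, they are non-negative and non-decreasing in $i$, $n$ and $\theta$. Part~1 now follows from~\eqref{eq:fast}.

A non-increasing sequence in $\N_0\cup\{\infty\}$ is eventually constant. The policy $\phi$ with threshold $i_\alpha$ therefore satisfies $T_\phi U_n=TU_n$ for all large $n$. In the limit $T_\phi W=TW$, so $\phi$ is optimal.

If all differences of $v_n$ and $V_n$ in~\eqref{eq:diff} are replaced by the same number $x$, both right-hand sides become $\Delta h(i)+\theta x$. With $\sigma_n=\sum_{m<n}\theta^m$, induction thus places $\Delta v_n(i)$ and $\Delta V_n(i)$ between $\sigma_n\Delta h((i-n)^+)$ and $\sigma_n\Delta h(i+n)$. For $n\ge1$, it follows that $i_{\alpha,n+1}$ is finite exactly when $\theta d\sigma_n\sup_i\Delta h(i)>c_{\mu_2}$. Since $\sigma_n\uparrow1/\alpha\in(0,\infty]$, part~2 follows. As $h$ is not constant, $i_0$ is finite.

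Finally, choose $n$ with $i_{0,n+1}=i_0$. The strict inequality in~\eqref{eq:fast} holds at $i=i_0+1$ for $\alpha=0$. It persists for small $\alpha>0$, because $V_n(i)$ is continuous in $\alpha$. For these $\alpha$ we get $i_0\le i_\alpha\le i_{\alpha,n+1}\le i_0$, which proves part~3.
\end{proof}

\section{Approximation of the saved cost for a given starting state}\label{sect:state}

With discounting, the increments of VI are summable.

\begin{lemma}\label{lem:disc}
If $\theta z<1$, then $\|s_\alpha-(v_n-V_n)\|\le u(\theta z)^n/(1-\theta z)$ for all $n\ge0$. In particular, $\|s_\alpha\|\le u/(1-\theta z)$.
\end{lemma}
\begin{proof}
Both $v_{n+1}-v_n$ and $V_{n+1}-V_n$ are non-negative and have norm at most $u(\theta z)^n$. Indeed, for $n=0$ they equal $c_\mu+h$ and $h$, and the induction step follows from~\eqref{eq:VI}, $\|Pw\|\le z\|w\|$ and $\theta\beta+r\le\theta z$. Their difference therefore has norm at most $u(\theta z)^n$ as well. Sum these bounds and use $v_n-V_n\to s_\alpha$.
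\end{proof}

Without discounting, we bound the saved cost in another way.

\begin{lemma}\label{lem:bound}
If $(1-\beta)z<1$, then $\|W\|\le B$ and $\|s_\alpha\|\le2B$ for every $0\le\alpha<1$.
\end{lemma}
\begin{proof}
Since $1-1/z<\beta$, Equation~\eqref{eq:const} gives $1-\eta\le\beta(1-\rho z)$. By Lemma~\ref{lem:fixed} and~\eqref{eq:pinorm},
\[
-b\le c_\mu+\theta\lambda H(1)\le g_\mu\le\frac{u}{1-\rho z}\le\beta B .
\]
So the contraction $w\mapsto b+Tw$ preserves the closed set $\{w\ge-B\}$, and $W\ge-B$. The policy $\phi\equiv\mu$ saves nothing, so $H-W=s_\alpha\ge0$. Thus $-B\le W\le H$, and both bounds follow from $\|H\|\le B$.
\end{proof}

For $\alpha=0$ we have $b=h-g_\mu+\beta H$ and $r=(1-\beta)z$. The approximants of~\cite{KKS} are then the Picard iterates of~\eqref{eq:W},
\begin{equation}\label{eq:aux}
W_0=0,\qquad W_{n+1}=h-g_\mu+\beta H+TW_n .
\end{equation}
Put $K=g_\mu+u+\beta B$. Then $\|W_1-W_0\|=\|b\|\le K$, so the error estimate in Banach's theorem reads
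\begin{equation}\label{eq:picard}
\|s_0-(H-W_n)\|=\|W-W_n\|\le\frac{Kr^n}{1-r}.
\end{equation}

\section{The saved cost from a stationary start}\label{sect:stat}

By Proposition~\ref{prop:conv}, $s_\alpha(\pi)=\pi(s_\alpha)$. Splitting this sum after the term $k\in\N_0$ gives, for any $w$ of finite norm,
\begin{equation}\label{eq:split}
\Big|s_\alpha(\pi)-\sum_{i=0}^k\pi(i)w(i)\Big|\le z^k\|s_\alpha-w\|+\frac{(1-\rho)(\rho z)^{k+1}}{1-\rho z}\,\|s_\alpha\| .
\end{equation}
In both theorems below, $h$ satisfies Assumption~\ref{ass:h}, the constants $u$ and $\eta$ satisfy~\eqref{eq:const}, and a negative value of $k$ or $n$ is read as $0$.

\subsection{The discounted case}

\begin{theorem}[{\cite[Theorem~6.1]{KKS}}]\label{thm:disc}
Let $0<\alpha<1$ and $1<z<\min\{1/\rho,1/\theta\}$. For $\epsilon>0$ put
\[
k=\Big\lceil\log_{\rho z}\frac{\epsilon(1-\rho z)(1-\theta z)}{2u(1-\rho)}\Big\rceil,\qquad
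n=\Big\lceil\log_{\theta z}\frac{\epsilon(1-\theta z)}{4uz^k}\Big\rceil .
\]
Then
\[
\Big|s_\alpha(\pi)-\sum_{i=0}^k\pi(i)\big(v_n(i)-V_n(i)\big)\Big|\le\epsilon .
\]
\end{theorem}
\begin{proof}
Take $w=v_n-V_n$ in~\eqref{eq:split} and apply Lemma~\ref{lem:disc}. The first term is at most $\epsilon/4$ by the choice of $n$, and the second is at most $\epsilon/2$ by the choice of $k$.
\end{proof}

\subsection{The non-discounted case}

\begin{theorem}[{\cite[Theorem~6.2]{KKS}}]\label{thm:nondisc}
Let $\alpha=0$, $1<z<\min\{1/\rho,1/(1-\beta)\}$ and $r=(1-\beta)z$. For $\epsilon>0$ put
\[
k=\Big\lceil\log_{\rho z}\frac{\epsilon(1-\eta)(1-\rho z)}{4u(1-\rho)}\Big\rceil,\qquad
n=\Big\lceil\log_{r}\frac{\epsilon(1-r)}{2Kz^k}\Big\rceil ,
\]
where $K=g_\mu+u+\beta u/(1-\eta)$. Then
\[
\Big|s_0(\pi)-\sum_{i=0}^k\pi(i)\big(H(i)-W_n(i)\big)\Big|\le\epsilon .
\]
\end{theorem}
\begin{proof}
Take $w=H-W_n$ in~\eqref{eq:split}. The first term is at most $\epsilon/2$ by~\eqref{eq:picard} and the choice of $n$. Lemma~\ref{lem:bound} gives $\|s_0\|\le2u/(1-\eta)$, so the second term is at most $\epsilon/2$ by the choice of $k$.
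\end{proof}

\begin{remark}
In the notation of~\cite{KKS}, Theorem~\ref{thm:disc} has $z=\gamma$, $u=u_M$, $n=n_{\epsilon/2,k}$, $v_n=V_{\alpha,n}(\cdot,0)$ and $V_n=V_{\alpha,n}(\cdot,1)$. Theorem~\ref{thm:nondisc} has $z=\zeta$, $u=u_M$, $K=\tilde K$, $k=\tilde k_\epsilon$, $n=\tilde n_{\epsilon/2,k}$ and $W_n=V'_{\beta,n}$, while $H=H_\mu=H^\ast(\cdot,0)$ by the last part of Lemma~\ref{lem:fixed}.

Every choice of constants allowed in~\cite{KKS} satisfies~\eqref{eq:z} and~\eqref{eq:const}. In particular, the value of $\eta$ in Appendix~D of that paper is a maximum of three terms, one of which is our lower bound for $\eta$. The other two terms, the further restrictions on $\zeta$ and the condition $u_M\ge\|g^\ast\mathbf{1}\|_M$ are not needed.
\end{remark}

\subsection{A bound for all discounts}

The number of iterations in Theorem~\ref{thm:disc} tends to infinity as $\alpha\downarrow0$, and Theorem~\ref{thm:nondisc} uses a separate iteration. Inequality~\eqref{eq:key} shows that VI itself suffices for all $\alpha$.

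\begin{proposition}\label{prop:uniform}
Let $1<z<\min\{1/\rho,1/(1-\beta)\}$ and $\xi=\max\{\eta,(1-\beta)z\}<1$. For all $0\le\alpha<1$ and $n\ge0$,
\[
\|s_\alpha-(v_n-V_n)\|\le B(n+2)\xi^{n-1},\qquad
\|s_\alpha-s_\alpha^{\phi_{n+1}}\|\le\frac{2B(n+1)\xi^n}{1-\xi}.
\]
\end{proposition}
\begin{proof}
Lemma~\ref{lem:bound} gives $\|U_0-W\|\le B$, so~\eqref{eq:key} and induction give $\|U_n-W\|\le B(n+1)\xi^{n-1}$. Adding $\|H-H_n\|\le B\xi^n$ proves the first bound.

The second follows by the usual estimate for a greedy policy (cf.~\cite{SY}). For $\phi=\phi_{n+1}$ we have $T_\phi U_n=TU_n$, and so
\[
\|W^\phi-W\|\le\|T_\phi W^\phi-T_\phi U_n\|+\|TU_n-TW\|\le\xi\|W^\phi-W\|+2\xi\|U_n-W\| .
\]
Rearrange, and note that $s_\alpha-s^\phi_\alpha=W^\phi-W$.
\end{proof}

By~\eqref{eq:pinorm}, VI therefore gives an $\epsilon$-approximation of $s_\alpha(\pi)$, and a stationary policy that is $\epsilon$-optimal for the initial law $\pi$, after an explicit number of steps that does not depend on $\alpha$.

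\end{document}
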